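\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\sys}{\textsc{Metam}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mypar}[1]{\vspace{3pt}\noindent\textbf{#1.}}

\begin{document}

\title{A One-Round Proof of\\ \sys{}'s Approximation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goal-oriented data discovery chooses augmentations of a dataset by querying a downstream task. The \sys{} system of Galhotra, Gong and Castro Fernandez clusters the $n$ candidates and selects greedily among cluster representatives. Its main theorem gives an approximation ratio of $\frac1\alpha(1-e^{-\alpha\gamma})-k\epsilon$ with $O(\log n)$ queries. The published proof works out the submodular case and refers to a linear programming analysis for the rest.

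In this paper, we give a short, self-contained proof for every curvature $\alpha$ and submodularity ratio $\gamma$. We compare the greedy gains with a geometric sequence and examine only the round where their ratio is smallest. There is no linear program and no recurrence to solve. The same argument absorbs the clustering error and gives a slightly better ratio.
\end{abstract}

\section{Introduction}

A data repository may offer millions of columns that join with a given table, and testing one of them means running the task again. \sys{}~\cite{metam} saves queries by grouping similar candidates and, in each round, trying one candidate per group. Its main guarantee~\cite[Theorem~4]{metam} says that $k$ such rounds achieve a $\frac1\alpha(1-e^{-\alpha\gamma})-k\epsilon$ fraction of the best utility available from $k$ augmentations. The argument in~\cite{metam} derives the factor $1-1/e$ for submodular utilities and leaves the general factor to the techniques of Bian et al.~\cite{bian}.

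The general factor is hard to obtain because the algorithm may pick members of the optimal set. If it never does, then each exact greedy step from a set $S$ gains at least $\frac{\gamma}{k}(\OPT-\alpha f(S))$, where $f$ is the utility normalized to $f(\emptyset)=0$, and the bound follows by a recurrence. Otherwise this inequality can fail. For example, take $k=2$ and an additive utility ($\alpha=0$, $\gamma=1$) with a single useful augmentation. The second step gains nothing, while the inequality demands $\OPT/2$. Earlier proofs handle the overlap with a family of linear programs~\cite{cc,bian} or, most recently, with a second induction on top of the recurrence~\cite{neagu}.

\mypar{A proof from one round}
Our proof rests on two observations.

\noindent\underline{One round suffices.} Subtract from the sequence of gains the largest multiple of a fixed geometric sequence that fits under it. The remainder is nonnegative and vanishes in some round. The standard upper bound on $\OPT$, applied in that round alone, gives the theorem for every pattern of overlap.

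\noindent\underline{Clustering is an additive error.} Querying only representatives loses at most an $\epsilon$ fraction of the final utility per round. We add this amount to each gain, so there is no need to study the optimum over cluster centers.

\mypar{Outline}
Section~\ref{sec:problem} fixes notation, and Section~\ref{sec:algorithm} describes the algorithm and the hypotheses. The whole proof is in Section~\ref{sec:theory}. Section~\ref{sec:related} compares it with earlier proofs and credits its ingredients.

\section{The Discovery Problem}\label{sec:problem}

This section defines the objective and the two parameters that appear in the guarantee.

\subsection{Problem Definition}

Let $\cP$ be a set of $n$ candidate augmentations. For $S\subseteq\cP$, let $f(S)\ge0$ be the utility of the input dataset augmented by $S$; this is $u(\Gamma(D_{in},S))$ in~\cite{metam}. A \emph{query} evaluates $f$ on one set. We write $S+p$ for $S\cup\{p\}$ and
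\[
f(X\mid S)=f(S\cup X)-f(S).
\]
For an integer $k\ge1$, the benchmark is $\OPT=\max_{|O|\le k}f(O)$. Each augmentation has a vector of $l$ \emph{profiles} in $[0,1]^l$, which costs no queries. Distances between augmentations are $\ell_\infty$ distances between these vectors.

\subsection{Preliminaries}

\begin{definition}[Submodularity ratio~\cite{daskempe}]\label{def:ratio}
The utility has submodularity ratio $\gamma\in[0,1]$ if, for all $S,O\subseteq\cP$,
\[
\gamma f(O\mid S)\le\sum_{p\in O\setminus S}f(p\mid S).
\]
\end{definition}

\begin{definition}[Curvature~\cite{cc,bian}]\label{def:curv}
The utility has curvature $\alpha\in[0,1]$ if, for all $S,O,X\subseteq\cP$ with $X\cap O=\emptyset$,
\[
f(X\mid S\cup O)\ge(1-\alpha)f(X\mid S).
\]
\end{definition}

Bian et al.\ state Definition~\ref{def:curv} for $|X|=1$. The two forms are equivalent, since the elements of $X$ can be added one at a time. Any valid constants may be used, in particular the best ones. The guarantee is trivial for $\gamma=0$, so we assume $\gamma>0$.

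\section{The Querying Algorithm}\label{sec:algorithm}

In this section, we recall the procedure analyzed in~\cite{metam} and spell out the hypotheses of its theorem. There they appear in the surrounding text and in the proof.

\subsection{Algorithm Overview}

\mypar{Clustering}
Fix $\epsilon>0$ and start from any one center. While some augmentation is farther than $\epsilon$ from all centers, the farthest one becomes a center~\cite{gonzalez}. Each augmentation belongs to the cluster of its nearest center. A homogeneity test then spends $O(\log n)$ queries on each cluster. Like the original theorem, ours concerns the case in which the clusters are kept. The other case is covered in Section~\ref{sec:discussion}.

\mypar{Greedy rounds}
Let $S_0=\emptyset$. Round $i$ queries $f(S_{i-1}+c)$ for one \emph{representative} $c$ of each cluster, and adds the best one to form $S_i$. The analysis in~\cite{metam} takes the centers as representatives. We allow any choice, which may change between rounds. If no representative improves the utility, we put $S_i=S_{i-1}$ and regard all later rounds as repeats of this one. In either case,
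\begin{equation}\label{eq:round}
f(S_i)\ge f(S_{i-1}+c)
\end{equation}
for every representative $c$ of round $i$.

\subsection{Properties Assumed}

We keep the labels used in~\cite{metam}.

\mypar{P1 (Small solutions)}
The size $k$ is a constant, and so are $\epsilon$ and $l$. This is used only to write the query bound as $O(\log n)$.

\mypar{P2 (Homogeneous clusters)}
If $c$ represents the cluster of $p$ and $|S|<k$, then
\[
f(S+p)\le(1+\epsilon)f(S+c).
\]
For centers, this is the cluster property invoked in the proof of~\cite[Lemma~1]{metam}.

\mypar{P3 (Monotone utility)}
If $S\subseteq T$, then $f(S)\le f(T)$.

\section{Performance Guarantees}\label{sec:theory}

In this section, we derive the theorem from two lemmas and then prove the lemmas. No outside result is used.

\subsection{Approximation Ratio and Query Complexity}

\mypar{Notation}
For $1\le i\le k$, define positive weights $d_i$ and their sum $B$ by
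\[
q=1-\frac{\alpha\gamma}{k},\qquad
d_i=\frac{\gamma}{k}\,q^{i-1},\qquad
B=\sum_{i=1}^k d_i,
\]
with $q^0=1$. Since $d_i\le1/k$, we have $B\le1$. Also
\[
B=\frac{1-q^k}{\alpha}\ge\frac{1-e^{-\alpha\gamma}}{\alpha},
\]
where both fractions are read as $\gamma$ when $\alpha=0$.

\begin{theorem}\label{thm:main}
Under P2 and P3, the set held after $k$ rounds satisfies
\[
f(S_k)\ge\frac{B}{1+k\epsilon}\,\OPT
\ge\Big(\frac{1-e^{-\alpha\gamma}}{\alpha}-k\epsilon\Big)\OPT.
\]
It is found with $O\big(\lceil1/\epsilon\rceil^l(k+\log n)\big)$ queries, which is $O(\log n)$ under P1.
\end{theorem}

\begin{proof}
Put $\delta=\epsilon f(S_k)$. For every round $i\le k$ and every $p\in\cP$, properties P2, \eqref{eq:round} and P3 give
\[
f(S_{i-1}+p)\le(1+\epsilon)f(S_i)\le f(S_i)+\delta .
\]
Lemma~\ref{lem:greedy} therefore yields $(1+k\epsilon)f(S_k)\ge B\cdot\OPT$. Moreover, $B/(1+k\epsilon)\ge B-k\epsilon$ because $B\le1$. Each cluster costs $O(\log n)$ queries in the test and $O(1)$ queries per round, and Lemma~\ref{lem:clusters} bounds the number of clusters.
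\end{proof}

\begin{lemma}\label{lem:greedy}
Assume P3. Let $\emptyset=S_0\subseteq\dots\subseteq S_k$ and $\delta\ge0$ satisfy $f(S_{i-1}+p)\le f(S_i)+\delta$ for all $1\le i\le k$ and $p\in\cP$. Then every $O$ with $|O|\le k$ satisfies
\[
f(S_k)+k\delta\ge Bf(O).
\]
\end{lemma}

\begin{proof}
Let $X_i=S_i\setminus S_{i-1}$ and $g_i=f(X_i\mid S_{i-1})+\delta\ge0$. Call round $i$ a \emph{hit} if $X_i$ meets $O$. Put $a_i=1$ for a hit and $a_i=\alpha$ otherwise. Choose a round $t$ that minimizes $g_t/d_t$, and let $h$ be the number of hits before round $t$.

\emph{The gains.} We have
\begin{multline*}
f(O\mid S_{i-1})-f(O\mid S_i)\\
=f(X_i\mid S_{i-1})-f(X_i\mid S_{i-1}\cup O)\le a_ig_i,
\end{multline*}
by monotonicity for a hit and by curvature otherwise. The set $O\setminus S_{t-1}$ has at most $k-h$ elements, and by hypothesis each has gain at most $g_t$ at $S_{t-1}$. So Definition~\ref{def:ratio} gives $f(O\mid S_{t-1})\le(k-h)g_t/\gamma$. Adding the displayed inequalities for $i<t$, we get
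\begin{equation}\label{eq:gains}
f(O)-f(\emptyset)\le\sum_{i<t}a_ig_i+\frac{k-h}{\gamma}\,g_t .
\end{equation}

\emph{The weights.} The same expression in the weights satisfies
\begin{equation}\label{eq:weights}
\sum_{i<t}a_id_i+\frac{k-h}{\gamma}\,d_t\le1 .
\end{equation}
Indeed, without hits the left side is $(1-q^{t-1})+q^{t-1}=1$. A hit $i<t$ adds $(1-\alpha)d_i\le(1-\alpha)/k$ and subtracts $d_t/\gamma=q^{t-1}/k$. Bernoulli's inequality gives $q^{t-1}\ge1-(t-1)\alpha\gamma/k\ge1-\alpha$, which proves~\eqref{eq:weights}.

\emph{The comparison.} Let $\lambda=g_t/d_t\ge0$ and write $g_i=\lambda d_i+z_i$. By the choice of $t$, every $z_i\ge0$ and $z_t=0$. Put $Z=\sum_{i=1}^k z_i$. Substituting into~\eqref{eq:gains}, and using~\eqref{eq:weights} and $a_i\le1$, gives
\[
f(O)\le f(\emptyset)+\lambda+Z .
\]
On the other hand, summing all the $g_i$ gives
\[
f(S_k)+k\delta=f(\emptyset)+B\lambda+Z .
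\]
Since $B\le1$ and $f(\emptyset),Z\ge0$, this is at least $Bf(O)$.
\end{proof}

It remains to count the clusters.

\begin{lemma}\label{lem:clusters}
There are at most $\lceil1/\epsilon\rceil^l$ clusters.
\end{lemma}

\begin{proof}
Cover $[0,1]^l$ by $\lceil1/\epsilon\rceil^l$ cubes of side $\epsilon$. Any two centers are more than $\epsilon$ apart, so each cube contains at most one.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

The proof is now complete. The following remarks relate the statement to other parts of~\cite{metam}.

\mypar{Dependence on $\alpha$ and $\gamma$}
With $\delta=0$, Lemma~\ref{lem:greedy} recovers the finite-$k$ bound of Bian et al.~\cite[Theorem~1]{bian}, which they show to be tight for the greedy algorithm. Looking at a single round thus loses nothing in the worst case.

\mypar{Parameters over the centers}
Suppose that the representatives are the centers, and that $\alpha$ and $\gamma$ are valid only for sets of centers. Then Lemma~\ref{lem:greedy} applies to that ground set with $\delta=0$. As in~\cite{metam}, replace the members of an optimal set by their centers one at a time. By P2, each replacement loses at most a factor $1+\epsilon$. The resulting ratio is $B(1+\epsilon)^{-k}$, which is still at least $B-k\epsilon$.

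\mypar{Group queries and stopping}
The implementation of \sys{} accompanies each query of a representative with $O(1)$ queries of groups. A group $X$ wins a round only if $f(X)$ is at least every value $f(S_{i-1}+c)$ of that round, so \eqref{eq:round} still holds by P3. Lemma~\ref{lem:greedy} allows increments of any size. Hence Theorem~\ref{thm:main} covers these runs as well, although $S_k$ may then have more than $k$ elements. If the user supplies a target utility $\theta$, the algorithm may stop on reaching $\theta$ and may prune augmentations while staying at or above $\theta$. Its output then achieves the smaller of $\theta$ and our bound.

\mypar{Noisy clusters}
If the homogeneity test rejects the clustering, each augmentation becomes its own representative. Then P2 holds with no error, and Lemma~\ref{lem:greedy} gives ratio $B$ after $O(nk)$ further queries. The use of learned quality scores to speed up this case is discussed in~\cite{metam} separately from Theorem~4, and we make no claim about it.

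\section{Related Work}\label{sec:related}

\mypar{Linear Programming Proofs}
Nemhauser, Wolsey and Fisher~\cite{nwf} proved the ratio $1-1/e$ for submodular functions. Conforti and Cornu\'ejols~\cite{cc} refined it with curvature, Das and Kempe~\cite{daskempe} extended it with the submodularity ratio, and Bian et al.~\cite{bian} combined the two. Following~\cite{cc}, Bian et al.\ form a linear program for each pattern of hits. They establish a structural property of its optimum by a perturbation argument, and then compare the programs to show that the pattern without hits is the worst. Our inequality~\eqref{eq:gains} is their starting point~\cite[Lemma~1]{bian}, reproved here with an error term. Everything after that point in their proof is replaced by the last two paragraphs of the proof of Lemma~\ref{lem:greedy}.

\mypar{Proofs by Recurrence}
The closest recent work is by Neagu, Pemmaraju and Adhikari~\cite{neagu}, who obtain the ratio $B$ as a special case of a theorem on batch greedy selection. They solve a gap recursion by backward induction for runs that avoid the optimal set. The remaining runs need a further induction over the missing optimal items~\cite[Lemma~5]{neagu}. Our proof needs neither induction, and hits cost it only the estimate $q^{t-1}\ge1-\alpha$. Chen and Kuhnle~\cite{chen} give a short recurrence for submodular functions with a curvature parameter of at least $1$, and appeal to~\cite{cc} for curvature below $1$.

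\mypar{Borrowed Ideas}
Up to scale, the weights $d_i$ are the greedy gains in the tight examples of~\cite{cc,bian}. Comparing the total gain with the best of the per-round upper bounds appears in Wolsey's analysis without curvature~\cite{wolsey}. Scaling a positive vector until it touches another is familiar from Wielandt's proof of the Perron--Frobenius theorem~\cite{wielandt}. Additive errors in greedy steps are standard (see, e.g.,~\cite{streeter}), as is the packing argument of Lemma~\ref{lem:clusters}, which takes the place of the covering argument in~\cite[Lemma~2]{metam}. Our contribution is to combine~\eqref{eq:weights} with the choice of the round $t$. We know of no earlier proof of the curvature bound that does so.

\section{Conclusions}

We proved \sys{}'s approximation and query bounds from the definitions, for all values of the curvature and the submodularity ratio. The gains split into a geometric part, which achieves the ratio $B$, and a nonnegative remainder, which counts in full toward the solution. This one decomposition handles both the overlap with the optimum and the clustering error, and it sharpens the ratio to $B/(1+k\epsilon)$.

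\end{document}
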